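# Information Degradation in Gossip Networks: The Exact Law and the Tradeoff Between Age and Hopcount

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Poisson gossip on $n$ nodes, where a source issues versions at rate $\lambda_e$, each node keeps the first copy of the newest version it receives, and a packet takes one step of a Markov chain at every hop. The source spreads unit rate evenly over the nodes, and each node sends at rate at most one. We find the exact law of the stored information for every network, time and $\lambda_e$. It is the first-passage formula of Maranzatto, Srivastava and Ulukus, weighted by the time for which a version is held. Their formula is the case $\lambda_e=0$. For $\lambda_e>0$ the weight cannot be dropped on any connected graph with at least two nodes. We then prove that the average age $A\le n$ and the average hopcount $D$ satisfy $Dn^{1/D}\le 2e^2A$ and $D=O(\sqrt n)$, and that trees realize all such pairs up to constant factors. Thus age and hopcount need not have the same order, although they do on vertex-transitive graphs of bounded degree. Finally, fix $\lambda_e>0$ and a probability $p\in(0,1)$ that a hop preserves the truth. The fraction of truthful nodes is then $\Theta(n^{p-1})$ in the fully-connected network and $\Theta(n^{-1/2})$ in the ring.

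## I. Introduction

Does a network that keeps its users up to date also keep them accurately informed? We examine this question for gossip networks, in which a source sends updates to users who relay them at random times. Relaying makes information fresher, but every relay may damage it. The accuracy of a stored packet therefore depends on the route it took.

Freshness is measured by the *age of information* (AoI). Yates [1] showed that the AoI of the fully-connected network $K_n$ grows as $\log n$, and Buyukates, Bastopcu and Ulukus [2] obtained the order $\sqrt n$ for the ring $C_n$. Maranzatto and Michelen [3] identified the AoI with a passage time in first-passage percolation and found its order on all graphs of bounded degree.

Accuracy is less well understood. Kaswan and Ulukus [4] derived recursions for a mutation model in which a true packet replaces a false one of the same version. Tekez, Bastopcu and Gezici [5] studied fully-connected networks in which errors come from changes of a Markov source. The closest work to ours is that of Maranzatto, Srivastava and Ulukus [6], who introduced the model used here. Their main theorem states that the quality at a node is obtained by running the degradation chain for the hopcount of a percolation geodesic. They ask whether hopcount and age have the same order in every gossip network, and conjecture that degradation is always exponential in the age.

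We make three contributions. First, in Section III we find the exact law of the route and quality of a stored packet for every version rate $\lambda_e$. An observer is more likely to see a packet that is held for a long time, and the holding time is correlated with the route. We show that the formula of [6] is exact for $\lambda_e=0$ and must be corrected for $\lambda_e>0$.

Second, in Section IV we determine all possible pairs of average age and average hopcount up to absolute constants. This answers the question of [6]. When directed rates are allowed, our tradeoff inequality is asymptotically exact at every point of the logarithmic scale.

Third, in Section V we find the fraction of truthful nodes in $K_n$ and $C_n$ for fixed $p$ and $\lambda_e>0$. It decays polynomially in both. For $p<1/2$ and large $n$, the ring is the more truthful network despite its much larger age.

## II. System Model and Preliminaries

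### A. Age and Quality of Information

A *network* consists of a source $n_0$, a set $\mathcal N$ of $n$ nodes, and rates $w_{uv}\ge0$ with
$$w_{n_0v}=\frac1n,\qquad \sum_{v\in\mathcal N}w_{uv}\le1\quad(u\in\mathcal N).$$
We have chosen the time unit so that the rate $\lambda$ of [6] equals $1$. A *graph network* is a connected undirected graph with $w_{uv}=1/\deg(u)$ on its edges. These are the networks considered in [6].

Each directed edge of positive rate has an independent Poisson clock, whose points we call *ticks*. Version $0$ is born at the source at time $b_0=0$, when all nodes are empty. Later versions are born at the points $b_1<b_2<\cdots$ of an independent Poisson process of rate $\lambda_e\ge0$.

At a tick of $(u,v)$, the sender $u$ offers its packet to $v$, which accepts it only if it is strictly newer than its own. Packets at the source have quality $0$. On each accepted transmission, including one from the source, the quality of the copy takes an independent step of a Markov chain with transition matrix $M$. Let $S_i(t)$ be the quality stored at node $i$ at time $t$.

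Suppose this packet followed the route $n_0,v_1,\dots,v_L=i$. Let $u_j$ be the time from the birth of its version to its acceptance by $v_j$. We call
$$\Gamma_i(t)=(v_1,u_1;\dots;v_L,u_L)$$
its *trace* and $L$ its *hopcount*. Acceptance does not depend on quality, so given the trace, $S_i(t)$ has law $M^L(0,\cdot)$.

### B. Percolation and Hopcount

Give the edges independent exponential weights $\tau_{uv}$ with rates $w_{uv}$. Let $T_v$ be the least weight of a path from $n_0$ to $v$, and let $\pi(v)$ precede $v$ on the minimizing path. Let $\Gamma_i^*$ list the nodes of the minimizing path to $i$ with their passage times, and let $H_i$ be its number of edges. After reversing all edges, $T_i$ and $H_i$ are the variables $T(i,n_0)$ and $H(i,n_0)$ of [6].

By [3, Theorem 2], the limiting mean AoI of node $i$ is $a_i:=\mathbb ET_i$. Since $T_i\le\tau_{n_0i}$, all moments of $T_i$ are finite and $a_i\le n$.

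A second layer of percolation describes the arrival of newer versions. Take an independent copy $\tau'$ of the weights and an independent exponential variable $\xi$ of rate $\lambda_e$. Set $T'_{n_0}=\xi$ and
$$T'_v=\begin{cases}T_v,&\text{if }T'_{\pi(v)}<T_v,\\ \min_u\{\max(T'_u,T_v)+\tau'_{uv}\},&\text{otherwise.}\end{cases}\tag{1}$$
Each value exceeds the one from which it is computed, so the values are determined in increasing order, as in Dijkstra's algorithm. If $\lambda_e=0$, then $\xi=T'_v=\infty$.

**Theorem 1.** *Consider any network, node $i$, time $t$ and $\lambda_e\ge0$, and put*
$$\omega_t=\mathbf 1\{T_i\le t<T_i'\}+\lambda_e\big(\min(T'_i,t)-\min(T_i,t)\big).$$
*For every measurable $f\ge0$ on traces, taken to be $0$ at an empty node,*
$$\mathbb Ef(\Gamma_i(t))=\mathbb E[f(\Gamma_i^*)\,\omega_t].\tag{2}$$
*In particular, $\mathbb P[S_i(t)=x]=\mathbb E[M^{H_i}(0,x)\,\omega_t]$ for every state $x$.*

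*If $\lambda_e>0$, the trace converges in total variation as $t\to\infty$ to the law $\mathbb P_i$ given by*
$$\mathbb E_if=\lambda_e\,\mathbb E[f(\Gamma_i^*)(T'_i-T_i)].\tag{3}$$
*Moreover,*
$$\mathbb P_i[L=1]=\frac{(a_i+1/\lambda_e)(1-\mathbb Ee^{-\lambda_eT_i})}{n}\ \ge\ \frac{a_i}n=\mathbb P[H_i=1],\tag{4}$$
*and the inequality is strict whenever some other node of $\mathcal N$ sends to $i$.*

For $\lambda_e=0$ we have $\omega_t=\mathbf 1\{T_i\le t\}$, which gives [6, Theorem 1]. In this case we let $\mathbb P_i$ be the law of $\Gamma_i^*$. For $\lambda_e>0$, apply (4) to the deterministic chain $0\to1\to2\to2$. The unweighted formula then fails for all large $t$, at every node of every graph network with $n\ge2$.

Our second result concerns the averages
$$A=\frac1n\sum_i a_i,\qquad D=\frac1n\sum_i\mathbb E_iL.$$

**Theorem 2.** *The following statements hold for every $\lambda_e\ge0$.*

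*(a) Every network satisfies*
$$A\ \ge\ \frac De\left(\frac{n}{eD(D+1)}\right)^{1/D}\ \ge\ \frac{Dn^{1/D}}{2e^2},\tag{5}$$
*and every node satisfies $\mathbb E_iL\le\sqrt{2en}+\log(1+en^2)$.*

*(b) Let $n\ge16$, $1\le d\le\sqrt n$ and $dn^{1/d}\le a\le n$. Some tree on $n$ nodes, viewed as a graph network, has $A=\Theta(a)$ and $D=\Theta(d)$, with absolute constants.*

*(c) For every $\delta>0$ there are networks with directed rates for which, as $n\to\infty$,*
$$D\sim\delta\log n,\qquad A\sim\delta e^{1/\delta-1}\log n.$$
*They attain the first inequality in (5) asymptotically.*

*(d) Every vertex-transitive graph network of degree $\Delta$ satisfies $A/(1600\Delta)\le D\le2e^2A$.*

Parts (a) and (b) determine the possible pairs $(A,D)$ up to constant factors. The case $\lambda_e=0$ concerns the percolation hopcount itself, which is the subject of the question in [6]. One direction, $D=O(A)$, always holds. The other fails: a tree can have $D=\Theta(\log n)$ and an age of any order between $\log n$ and $n$.

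Small age also forces many hops. If $A\le(1+o(1))\log n$, then (5) shows that $x=D/\log n$ satisfies $x\log(e/x)\ge1-o(1)$, and hence $D\sim\log n$.

We repeatedly use the *Mecke equation* [7, Chapter 4]. It states that the expected sum of a nonnegative function over tuples of distinct ticks equals the integral, against the tick rates, of its expectation after those ticks are added to the configuration.

## III. Proof of Theorem 1

We first identify the route of a stored packet, and then sum over the birth time of its version. The weighting that results is an instance of the classical inspection paradox.

A *chain* is a sequence of ticks at increasing times along a path from $n_0$. Let $R_v(b)$ be the first time at which a chain starting after time $b$ reaches $v$, with $R_{n_0}(b)=b$. Almost surely all ticks occur at distinct times. The *first-arrival chain* to $v$ is built backwards: take the tick at time $R_v(b)$, say on $(u,v)$, then the tick at time $R_u(b)$, and so on.

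**Lemma 1.** *Node $i$ holds version $m$ at time $t$ if and only if $R_i(b_m)\le t<R_i(b_{m+1})$. In that case its packet followed the first-arrival chain for $b_m$.*

**Proof:** By induction over ticks, a node $v$ holds a version at least $m$ exactly from time $R_v(b_m)$ onward. This gives the first claim.

If $i$ holds version $m$, it therefore accepted it at time $R_i(b_m)$. The sender $u$ held version exactly $m$ at that time, since otherwise $i$ would have received a newer one. So $u$ is the source, or it accepted its copy at time $R_u(b_m)$. Iterating proves the second claim. ∎

**Proof of Theorem 1:** Let $\mathcal A_t=\{v:R_v(0)\le t\}$ and $\mathcal B_t=\{v:R_v(\xi)\le t\}$, so that $\mathcal B_t\subseteq\mathcal A_t$. A tick on $(u,v)$ changes these sets in only two situations.

- If $u\in\mathcal A$ and $v\notin\mathcal A$, then $v$ joins $\mathcal A$ with predecessor $u$. It also joins $\mathcal B$ if $u\in\mathcal B$.
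- If $u\in\mathcal B$ and $v\in\mathcal A\setminus\mathcal B$, then $v$ joins $\mathcal B$.

For each edge, these situations occupy disjoint, possibly empty, time intervals. They begin at the stopping times $R_u(0)$ and $\max(R_u(\xi),R_v(0))$, respectively. By memorylessness, we obtain the same Markov process if the first waiting time is $\tau_{uv}$ and the second is $\tau'_{uv}$. This construction is exactly first-passage percolation together with (1). Hence the times $R_v(0)$, the predecessors, and the times $R_v(\xi)$ have the joint law of $(T,\pi,T')$. We identify them from now on.

Now sum over $m$ in Lemma 1. Version $0$ contributes $\mathbb E[f(\Gamma_i^*);\,T_i\le t<T'_i]$. For $m\ge1$, the time $b_m$ is independent of the gap $b_{m+1}-b_m$ and of the ticks, whose law is invariant under time shifts. Also $\sum_{m\ge1}\mathbb P[b_m\in db]=\lambda_e\,db$. These versions therefore contribute
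$$\lambda_e\int_0^t\mathbb E[f(\Gamma_i^*);\,T_i\le t-b<T_i']\,db,$$
which proves (2).

Let $\lambda_e>0$, and write
$$U=R_i(\xi)-\xi,\qquad W=T'_i-T_i=\xi+U-T_i.\tag{6}$$
The variable $U$ has the law of $T_i$, and it is independent of $\xi$ and of the ticks before $\xi$. Thus $\lambda_e\mathbb EW=1$ and $\omega_t\to\lambda_eW$ in $L^1$. This proves (3).

To prove (4), add a tick on $(n_0,i)$ at time $s$. It is the first arrival at $i$ exactly when $T_i>s$. The Mecke equation gives $\mathbb P[H_i=1]=a_i/n$. When the added tick is the first arrival, the new value of $W$ is $\xi-s+U$ if $\xi>s$, and $0$ otherwise. Hence
$$\mathbb P_i[L=1]=\frac{\lambda_e}{n}\int_0^\infty\Big(\frac1{\lambda_e}+a_i\Big)e^{-\lambda_es}\,\mathbb P[T_i>s]\,ds=\frac qn\Big(a_i+\frac1{\lambda_e}\Big),$$
where $q=\mathbb P[T_i>\xi]=1-\mathbb Ee^{-\lambda_eT_i}$.

Since $\mathbb E\min(T_i,\xi)=q/\lambda_e$, equation (6) gives
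$$0\le\mathbb E[W;\,T_i>\xi]=qa_i-\mathbb E(T_i-\xi)_+=q\Big(a_i+\frac1{\lambda_e}\Big)-a_i.$$
This is the inequality in (4). Suppose that $w_{ui}>0$ for another node $u$. With positive probability the first three events are a tick on $(n_0,u)$, the time $\xi$, and a tick on $(u,i)$. Then $T_i>\xi$ and $W>0$, so the inequality is strict. ∎

## IV. Proof of Theorem 2

By (3) and (6), $|\mathbb E_iL-\mathbb EH_i|\le2n\lambda_ea_i$. All estimates in Theorem 2 will be uniform in $\lambda_e>0$, so the case $\lambda_e=0$ follows by taking a limit. We assume $\lambda_e>0$ from now on.

For a path $\gamma$, let $w(\gamma)$ be the product of its rates. The rate constraints imply that, for each $j\ge1$,
$$\sum_{\gamma\text{ from }n_0\text{ with }j\text{ edges}}w(\gamma)\le1.\tag{7}$$

### A. Estimates for the Stored Packet

**Lemma 2.** *Every node $i$ satisfies the following.*

*(i) $\mathbb E_iu_L\le a_i$.*

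*(ii) If $\gamma$ is a path from $n_0$ with $j$ edges and $s>0$, then*
$$\mathbb E_i[e^{-su_j};\text{ the route begins with }\gamma]\le w(\gamma)\frac{1+\lambda_ea_i}{s+\lambda_e}s^{1-j}\le\max(1,sa_i)\,w(\gamma)s^{-j}.$$

*(iii) $\mathbb P_i[v_1\in F]\le2\sqrt{|F|a_i/n}$ for every $F\subseteq\mathcal N$.*

*(iv) $\mathbb E_i\sum_{j=1}^Lu_j\le n$.*

**Proof:** (i) By (3) and (6),
$$\mathbb E_iu_L=a_i+\lambda_e\big(\mathbb E[UT_i]-\mathbb ET_i^2\big).$$
The last term is nonpositive by Cauchy–Schwarz, since $U$ and $T_i$ have the same law.

(ii) If the first-arrival chain starts after $\xi$, then $W=0$. Otherwise $W\le\xi-u_1+U$. Sum this bound over all chains along $\gamma$ and apply the Mecke equation. Adding ticks can only decrease $U$, so the expectation in question is at most
$$\lambda_ew(\gamma)\int_{0<t_1<\dots<t_j}e^{-st_j}e^{-\lambda_et_1}\Big(\frac1{\lambda_e}+a_i\Big)\,dt_1\cdots dt_j.$$
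This equals the first bound. The second follows from $(1+\lambda_ea_i)/(s+\lambda_e)\le\max(1/s,a_i)$.

(iii) We may assume $0<|F|a_i\le n$. For $s\le1/a_i$, use $1\le e^{-su_1}+su_1$ together with (i) and (ii) to get
$$\mathbb P_i[v_1\in F]\le\frac{|F|}{ns}+sa_i.$$
Take $s=\sqrt{|F|/(na_i)}$.

(iv) Fix $t$. Suppose that $i$ holds version $m$, with trace $(v_j,u_j)_{j\le L}$. Add a tick on $(n_0,v_j)$ at any time in $(b_m,b_m+u_j)$. We claim that the packet now stored at $i$ at time $t$ left the source by the added tick.

If the added tick carries a version newer than $m$, then it and the rest of the old route form a chain to $i$. So $i$ now holds a version newer than $m$, which no chain avoiding the added tick can deliver.

If it carries version $m$, then $i$ still holds version $m$. The first-arrival chain to $v_j$ is now the added tick. Suppose that the first-arrival chain to $v_l$ starts with this tick, where $j\le l<L$. If the arrival time at $v_{l+1}$ has decreased, its first-arrival chain must also start with the added tick. If it has not, $v_{l+1}$ is still first reached by the same tick from $v_l$, and the same conclusion holds. Induction and Lemma 1 prove the claim.

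At most one source tick starts the route of the stored packet. The Mecke equation and the claim therefore give $\frac1n\mathbb E\sum_ju_j\le1$ at time $t$. Let $t\to\infty$ in (2) and apply Fatou's lemma. ∎

### B. The Universal Bounds

Counting paths is a standard way to bound passage times; see [3] and [8]. Lemma 2 makes it available under the weighted law.

**Proof of Theorem 2(a):** Choose a uniform node $I$ and then a trace from $\mathbb P_I$. Apply Lemma 2(ii) to each path at its own endpoint, and sum using (7). For $s>0$ and $0<\theta<1$ we obtain
$$\mathbb E\left[\frac{(s\theta)^Le^{-su_L}}{1+sa_I}\right]\le\frac1n\sum_{j\ge1}\theta^j=\frac{\theta}{n(1-\theta)}.$$
Jensen's inequality and Lemma 2(i) give
$$D\log(s\theta)-sA-\log(1+sA)\le\log\frac{\theta}{n(1-\theta)}.$$
Take $s=D/A$ and $\theta=D/(D+1)$. Since $\theta^{-D}\le e$, this yields
$$(eA/D)^D\ge\frac{n}{eD(D+1)},$$
which is the first inequality in (5). The second holds because $(eD(D+1))^{1/D}$ decreases on $D\ge1$ and equals $2e$ at $D=1$.

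For the bound at a single node, put $Y=\max_{j\le L}(j-eu_j)_+$. Lemma 2(ii) with $s=e$, together with (7), gives $\mathbb E_i[e^{j-eu_j};\,L\ge j]\le en$. Since $L\le n$, we get $\mathbb E_ie^Y\le1+en^2$, and so $\mathbb E_iY\le\log(1+en^2)$. Also,
$$e\sum_{j\le L}u_j\ge\sum_{j\le L}(j-Y)_+\ge\tfrac12(L-Y)_+^2.$$
Lemma 2(iv) now gives $\mathbb E_i(L-Y)_+\le\sqrt{2en}$. Adding the two bounds completes the proof. ∎

### C. Matching Constructions

The first construction starts from a tree with nearly constant branching; the age of regular trees was studied in [3]. We attach stars to raise the age and paths to raise the hopcount.

**Proof of Theorem 2(b):** Set
$$b=\lceil n^{1/d}\rceil,\qquad\ell=\lceil d/2000\rceil,\qquad q=\lceil a/8\rceil.$$
Take $\lfloor n/(4\ell)\rfloor$ paths with $\ell$ nodes each, and $\lfloor n/(4(q+1))\rfloor$ stars with $q$ leaves each. Both numbers are at least $1$. There are therefore at least $n/8$ path nodes and at least $n/16$ star leaves.

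At least $n/2$ nodes remain. Arrange them level by level into a *core* tree with at most $b$ children per node. Its depth $h$ is at most $\lceil d\rceil\le2d$. Attach each path by an end, and each star by its center, to a different core node. Core degrees are at most $b+2\le4n^{1/d}$.

*Age.* The source reaches the core in mean time at most $2$. Crossing a prescribed edge out of $u$ takes mean time $\deg(u)$. So every core or path node satisfies
$$a_i\le2+4(2h+1)n^{1/d}+2\ell\le24dn^{1/d}.\tag{8}$$
For a star node we add at most $q+1$. Hence $A\le27a$. A star leaf receives ticks at total rate $1/(q+1)+1/n\le9/a$, so its mean age is at least $a/9$. Hence $A\ge a/144$.

*Hopcount.* Routes are simple paths, so $L\le2h+1+2\max(\ell,2)\le9d$. If $d\le2000$, the lower bound $D\ge1$ suffices.

Otherwise $\ell\le d/1000$. Writing $n=d^2m$ with $m\ge1$, we have $n^{1/d}\le e^{2/e}m$, so $d^2n^{1/d}\le2.1n$. By (8), every path node has $\ell a_i/n\le1/16$. By Lemma 2(iii), its packet enters the network outside its own path with probability at least $1/2$. At least $n/16$ path nodes are at distance at least $\ell/2$ from the core. Therefore $D\ge\ell/64=\Omega(d)$. ∎

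For the second construction we use Kingman's first-birth theorem [8]. Consider a branching process in which every individual has children at the points of a rate-one Poisson process started at its birth. The first birth time $B_r$ in generation $r$ satisfies $B_r/r\to1/e$ almost surely. Following first children bounds $B_r$ by a sum of $r$ standard exponentials, so also $\mathbb EB_r/r\to1/e$.

**Proof of Theorem 2(c):** Put $b=e^{1/\delta}$ and $m=\sqrt{\log n}$. Split the nodes into layers $V_0,\dots,V_k$. The layer $V_0$ is a single hub, and $|V_j|=\lceil mb^j\rceil$ for $1\le j<k$. The last layer contains the remaining nodes, where $k$ is the largest integer that leaves $|V_k|\ge mb^k$. Then $k\sim\delta\log n$ and $|V_k|=\Theta(mb^k)=\Theta(n)$. Each node spreads rate $1$ evenly over the next layer, and $V_0$ follows $V_k$.

*Age.* Fix $r$, and let $v\in V_j$ with $r<j<k$. We claim that the least weight of an $r$-edge path from $V_{j-r}$ to $v$ has mean at most $b\,\mathbb EB_r+o(1)$, uniformly in $j$.

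Fix $N$ and explore backwards from $v$ for $r$ generations, using the $N$ lightest edges into each node. The layers involved have at least $m\to\infty$ nodes, so the explored nodes are distinct with probability tending to $1$. The explored weights converge in law to the first $N$ points of independent Poisson processes of rate $1/b$. Always taking the lightest edge gives a path whose weight has bounded second moment, so the mean of the minimum converges too. Letting $N\to\infty$ proves the claim.

From any node, go backwards to $V_1$ using at most $k/r$ such blocks and $O(r)$ further lightest edges, each of bounded mean. Different blocks use disjoint sets of edges, so the claim applies to each in turn. The edge from the hub has mean $O(m)$, and the hub has mean age at most $n/|V_k|+1=O(1)$. Thus $\max_ia_i\le kb\,\mathbb EB_r/r+o(k)$. Since $r$ is arbitrary,
$$\max_ia_i\le(1+o(1))\,kb/e.\tag{9}$$

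*Hopcount.* A route visits the hub at most once, so $L\le2k+1$. Let $l=\lceil\sqrt k\rceil$, and let $F$ be the union of the layers $V_j$ with $j<k-l$. Then $|F|=o(n/\log n)$. By Lemma 2(iii) and (9), a uniform node $I$ and the first node $v_1$ of its route both lie outside $F$ with probability $1-o(1)$. On this event, either the route visits the hub and $|L-k|\le l+2$, or $L\le l+1$.

Take $s=(\log n)^{-2}$. The inequality $1\le e^{-su_L}+su_L$, Lemma 2(i)–(ii) and (7) give
$$\mathbb P[L\le l+1]\le\frac1n\sum_{j\le l+1}s^{-j}+sA=o(1).$$
Hence $D\sim k$. The upper bound on $A$ is (9), and (5) gives the matching lower bound. ∎

### D. Vertex-Transitive Networks

**Proof of Theorem 2(d):** The upper bound follows from (5). For the lower bound, let $r=\lfloor A/(2\Delta)\rfloor$. If $r<100$, then $D\ge1$ suffices, so assume $r\ge100$.

Let $V(r)$ be the number of nodes in a ball of radius $r$. As in [3], wait for the source to reach the ball around $i$ and then follow a shortest path. This gives $A=a_i\le n/V(r)+\Delta r$, and so $V(r)\le2n/A<n$. In particular, a shortest path of length $r$ starts at $i$.

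Put $\rho=\lfloor r/100\rfloor$. Along this path we can center $32$ disjoint balls of radius $\rho$, all inside the ball of radius $r$. By transitivity, $V(\rho)A/n\le1/16$. Lemma 2(iii) gives $\mathbb P_i[L>\rho]\ge1/2$, and therefore $D\ge\rho/2\ge A/(1600\Delta)$. ∎

## V. Misinformation in $K_n$ and $C_n$

Following [6], suppose that a true packet stays true with probability $p$ at each hop, and a false packet stays false. The limiting expected fraction of truthful nodes is
$$P(G)=\frac1n\sum_i\mathbb E_ip^L.$$
If transmissions from the source are taken to be error-free, this quantity is simply divided by $p$.

By (4), every network satisfies $P(G)\ge pA/n$. For fixed $p\in(0,1)$, this already rules out $P(G)=p^{\Theta(A)}$ whenever $A/\log n\to\infty$. We now treat the two networks compared in [6].

**Theorem 3.** *For fixed $p\in(0,1)$ and $\lambda_e>0$,*
$$P(K_n)=\Theta(n^{p-1}).$$

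**Proof:** Let $x_t$ and $y_t$ count the nodes of $\mathcal N$ in the sets $\mathcal A_t$ and $\mathcal B_t$ of Section III. Then $h_t=x_t-y_t$ nodes hold version $0$. Let $z_t$ be the number of these that are truthful. By (3),
$$P(K_n)=\frac{\lambda_e}n\int_0^\infty\mathbb Ez_t\,dt.\tag{10}$$

*Upper bound.* Given $\xi$, the pair $(x_t,y_t)$ is a Markov process whose rates do not depend on which packets are true. Condition on $\xi$ and on the whole path of this pair, and let $\zeta$ be the conditional mean of $z$.

When $h$ decreases, a uniform holder is removed, so $\zeta$ is multiplied by $(h-1)/h$. When $h$ increases, the sender is the source with probability at most $1/(h+1)$, and is otherwise a uniform holder. Since $\zeta\le h$, the quantity $1+\zeta$ is then multiplied by at most $1+p/(h+1)$.

The sequence $g(h)=\prod_{l=1}^h(1+p/l)-1$ is concave with $g(0)=0$, so $g(h)/h$ is nonincreasing. Both kinds of step therefore preserve $\zeta\le g(h)$. Since $g(h)\le(eh)^p$, Jensen's inequality gives
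$$\mathbb Ez_t\le\big(en\,\mathbb P[T_i\le t<T'_i]\big)^p.\tag{11}$$

The process $x$ jumps from $j$ to $j+1$ at a rate $r_j$ satisfying
$$1\le(n-j)(j+1)/n\le r_j\le j+1.$$
The upper bound gives $\mathbb P[T_i\le t]=\mathbb Ex_t/n\le e^t/n$. The lower bound gives $1/r_j\le1/(j+1)+1/(n-j)$, and in particular $\sum_jr_j^{-2}=O(1)$.

The rank at which $i$ is reached is uniform and independent of the jump times. So, for $\theta=\frac12\min(1,\lambda_e)$,
$$\mathbb Ee^{\theta T_i}=\frac1n\sum_{J=1}^n\prod_{j<J}\Big(1-\frac\theta{r_j}\Big)^{-1}\le\frac Cn\sum_{J=1}^n\Big(\frac{n^2}{n-J+1}\Big)^\theta=O(n^\theta).$$
Since $T'_i=\xi+U$, we get $\mathbb P[T'_i>t]=O(n^\theta e^{-\theta t})$. In (11), use the bound on $\mathbb P[T_i\le t]$ for $t\le\log n$ and the bound on $\mathbb P[T'_i>t]$ for $t>\log n$. The integral in (10) is then $O(n^p)$.

*Lower bound.* With probability at least $p\lambda_e/((1+\lambda_e)(2+\lambda_e))$, we have $x=z=1$ and $y=0$ at time $\xi$. Condition on this event and restart time at $\xi$.

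From then on, $z$ increases at rate $pz(n-x)/(n-1)$, and each such jump also increases $x$. It decreases at rate $z(1/n+y/(n-1))\le zx/(n-1)$, since $y\le x-1$ whenever $z\ge1$. The total rate at which $x$ increases is at most $x+1$. So $\mu=\mathbb Ez$ and $\nu=\mathbb E[z(x+1)]$ satisfy
$$p\mu-\frac{2\nu}{n-1}\le\mu'\le p\mu,\qquad\nu'\le(1+p)\nu+p\mu,$$
with $\mu(0)=1$ and $\nu(0)=2$. Integrating, we obtain in turn
$$\mu\le e^{pt},\qquad\nu\le3e^{(1+p)t},\qquad\mu\ge e^{pt}\Big(1-\frac{6e^t}{n-1}\Big).$$
Thus $\mu\ge e^{pt}/2$ for $t\le\log((n-1)/12)$, and the integral in (10) is $\Omega(n^p)$. ∎

**Theorem 4.** *For fixed $p\in(0,1)$ and $\lambda_e>0$,*
$$P(C_n)\sim\frac{p(1+p)}{1-p}\sqrt{\frac{\pi}{2n}}.$$

**Proof:** We first recover the age asymptotics of [2]. Explore the ring backwards from $i$ in order of passage time. By time $s$ we have found $\min(n,1+N_s)$ nodes, where $N$ is a rate-one Poisson process. Hence
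$$\mathbb P[T_i>x\sqrt n]=\mathbb E\exp\Big(-\frac1n\int_0^{x\sqrt n}\min(n,1+N_s)\,ds\Big)\to e^{-x^2/2}.$$
Waiting for the source to reach an arc of $\lceil\sqrt n\rceil$ nodes around $i$, and then following that arc, shows that $\mathbb ET_i^2=O(n)$. Therefore $A\sim\sqrt{\pi n/2}$.

Letting $s\downarrow0$ in Lemma 2(ii) with $j=1$ gives, for every path $\gamma$ from $n_0$ to $i$,
$$\mathbb P_i[\text{the route is }\gamma]\le\frac{A+1/\lambda_e}{n}.\tag{12}$$

We show that (12) is asymptotically exact when $\gamma$ has a fixed number $k$ of edges. Let $v$ be its first node, and add a tick on $(n_0,v)$ at a fixed time $s$. Let $\sigma$ be the time then needed to follow $\gamma$ from $v$ to $i$. It has mean $2(k-1)$.

Let $E_s$ be the event that $T_i>s+\sigma$ in the original configuration and, if $k\ge2$, that following the other arc from $v$ to $i$ takes longer than $\sigma$. Then $\mathbb P[E_s]\to1$. On $E_s\cap\{\xi>s\}$, the new first-arrival chain follows $\gamma$ from the added tick, and the new value of $W$ is at least $(U-\sigma)_+$. By Cauchy–Schwarz,
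$$\mathbb E[(U-\sigma)_+;\,E_s,\,\xi>s]\ge Ae^{-\lambda_es}-\mathbb E\sigma-\sqrt{\mathbb EU^2\,\mathbb P[E_s^c]}=A\big(e^{-\lambda_es}-o(1)\big).$$
The Mecke equation and Fatou's lemma now give $\mathbb P_i[\text{the route is }\gamma]\ge(1-o(1))A/n$.

There is one path with $k=1$, and there are two for each $2\le k\le n$. By (12) and dominated convergence,
$$P(C_n)\sim\frac An\Big(p+2\sum_{k\ge2}p^k\Big)=\frac An\cdot\frac{p(1+p)}{1-p}.$$
∎

## VI. Remarks

Theorem 3 identifies the exponent in the estimate $P(K_n)=p^{\Theta(\log n)}$ of [6]. Theorem 4 shows that the estimate $P(C_n)=p^{\Theta(\sqrt n)}$ stated there does not hold for fixed $p$. The reason is that $\mathbb E_ip^L$ is governed by the rare short routes, and the mean hopcount does not capture them. For large $n$, the fully-connected network has more truthful nodes when $p>1/2$, and the ring has more when $p<1/2$.

The networks in Theorem 2(c) use directed rates. Among graph networks, $K_n$ attains the point $\delta=1$, by (5) and the bound $A\le(1+o(1))\log n$ of [1]. Elsewhere on the curve we match (5) with graph networks only up to constants, and their exact frontier remains open. Our results also do not cover the rule of [4], under which a later true copy may replace a false copy of the same version.
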